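# HAMSI Without Bounded Iterates: Sharp Damping Thresholds for Matrix and Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for HAMSI, the incremental method of Kaya et al., allows the damping $\beta_t=(\eta t)^\gamma$ for every $\gamma\in(1/2,1]$. It assumes bounded gradients and Hessians, which are not guaranteed in the method's main application, unregularized matrix completion. We determine what remains true without these assumptions. We consider bounded Hessian approximations, the deterministic schedule, and $\eta$ sufficiently large for the problem and the starting point. Within the above range, the gradient tends to zero on every matrix completion problem if and only if $\gamma\ge 3/5$. Below this value it can tend to infinity while the objective value converges. The best worst-case decay exponent of the root-mean-square gradient is $1/6$, half of that available under global smoothness. For tensors of order $m$ and $\gamma\in(1-1/m,1]$, the threshold for the root-mean-square gradient is $(3m-3)/(3m-1)$, and the best exponent is $1/(3m)$.

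## 1 Introduction

Fitting a low-rank model to incomplete data leads to problems of the form

$$
\min_x\ f(x)=\sum_{k=1}^K f_k(x),\qquad f_k(x)=\tfrac12\|r_k(x)\|^2. \tag{1}
$$

The observations are partitioned into $K\ge2$ subsets $S_1,\dots,S_K$, and $r_k$ lists the residuals of $S_k$. HAMSI [7] visits the subsets in turn and minimizes a damped quadratic model of each. When a subset splits into blocks with disjoint variables, the blocks are processed in parallel.

The theorem in [7] asserts that the gradient vanishes in the limit if the subset gradients and Hessians stay bounded along the run. In a completion problem, however, the infimum need not be attained. A run that approaches it must then go to infinity, and the curvature grows on the way. We ask how far the theorem can be extended to cover this situation.

### 1.1 Problem Statement

In a *completion problem* of order $m$ and rank $d$, the vector $x$ consists of $m$ factor matrices with $d$ columns. Each observed entry contributes the residual

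$$
\sum_{l=1}^d X^{(1)}_{\alpha_1 l}\cdots X^{(m)}_{\alpha_m l}-y_{\alpha_1\dots\alpha_m}.
$$

The case $m=2$ is matrix completion.

Iteration $t$ of HAMSI takes $x^{(t)}$ to $x^{(t+1)}$ through $K+1$ inner steps

$$
z\leftarrow z-P\,\nabla f_k(z),\qquad P=(H+\beta_tI)^{-1}. \tag{2}
$$

Here $H$ is the block-diagonal part of a Hessian approximation, padded with zeros. Each iteration visits every subset once and then repeats the first one visited. The *deterministic schedule* is

$$
1,2,\dots,K,1\ \mid\ 2,\dots,K,1,2\ \mid\ \cdots,
$$

so its inner steps run cyclically. We count the points $x^{(t)}$ among the inner iterates, and we measure stationarity by

$$
g_t=\|\nabla f(x^{(t)})\|,\qquad \Gamma_T=\Big(\frac1T\sum_{t=1}^Tg_t^2\Big)^{1/2}.
$$

This is Algorithm 1 of [7], the subject of the convergence theorem there. We do not analyze the L-BFGS implementation in [7], which scales its steps differently.

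### 1.2 A Motivating Example

**Example 1.** Let $Z$ be the $6\times6$ partial matrix with ones on the diagonal, zeros on the superdiagonal, and all other entries missing. We seek a rank-one fit to the 44 observed entries of

$$
Y=\begin{pmatrix}2Z&Z\\ Z&2Z\end{pmatrix}.
$$

The diagonal blocks form one subset and the off-diagonal blocks form the other. Take the deterministic schedule, bounded Hessian approximations, and $\gamma=0.51$, the exponent chosen in the experiments of [7]. Lemma 3 and Theorem 3 below show that, from any nearly optimal starting point and for all large $\eta$, the objective value converges but $\sup_t g_t=\infty$.

The mechanism is roughly as follows. On longer patterns of this kind, $\|x^{(t)}\|$ grows almost like $t^{(1-\gamma)/2}$. The two subsets disagree, so an inner step has length of order $\|x\|/\beta_t$. It meets curvature of order $\|x\|^2$. Hence it changes the gradient by about $\|x\|^3/\beta_t\approx t^{(3-5\gamma)/2}$.

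### 1.3 Related Literature

Suppose that the components are bounded below and have globally Lipschitz gradients. Li, Milzarek and Qiu [9] prove that the gradient tends to zero along incremental gradient iterations with small nonsummable steps whose cubes are summable. This permits every $\gamma\in(1/3,1]$. Under global smoothness and a variance condition, the rate $T^{-1/3}$ is available [11, 12]. Assumptions that bound the Hessian by a function of the gradient norm [8] are weaker, but they already fail for $(uv-1)^2$ on the hyperbola $uv=1$.

The closest work is that of Josz, Lai and Li [5]. For locally smooth semialgebraic problems, their Theorem 3.11 gives convergence for every $\gamma\in(1/2,1)$ with sufficiently small steps, provided that the gradient flow has bounded trajectories. Without that proviso, their Theorem 3.8 shows that small nonsummable steps produce at least one iterate near an approximately stationary point. Patel and Berahas [13] construct locally smooth functions on which gradient descent with diminishing steps diverges. Recovery guarantees for unregularized matrix completion, such as [10], use incoherence and random sampling. We assume neither.

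Unattained infima in rank-one fitting with missing data were noted by Gillis and Glineur [4], and our construction uses a longer version of their $2\times2$ example. Escape to infinity in completion problems is discussed in [6, 15]. We also use the conservation laws of factorized models [1, 3]. The potential in Lemma 2 is modeled on the forward–backward envelope [14]. The last step of Lemma 3 is a discrete counterpart of the decay of velocity along weakly convex flows, which is used in [5].

Our contributions, all for bounded Hessian approximations, are these:

- We prove a convergence rate for polynomial least squares with the deterministic schedule, large $\eta$, and exponents satisfying (3) below. No bound on the iterates or on the gradient flow is assumed.
- We construct completion problems of every order and rank that match the exponent of this rate. To our knowledge, both bounds and the resulting thresholds are new.
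- For matrices, we show that runs which stay nearly optimal cannot avoid the threshold by changing $\eta$ or the order of the subsets. With the deterministic schedule, they also cannot improve the exponent $1/6$ by using another sufficiently large nondecreasing damping sequence.

## 2 Convergence Without Boundedness

### 2.1 Assumptions and Notation

The following assumptions are in force throughout.

- **A.1** Every residual is a polynomial of degree at most $m$, where $m\ge2$.
- **A.2** Every matrix $H$ in (2) is symmetric and satisfies $0\preceq H\preceq\Lambda I$ for a fixed $\Lambda$.

The matrices may otherwise change arbitrarily between inner steps. All our results, including the lower bounds, hold for every such choice.

In this section the schedule is deterministic and $\beta_t=(\eta t)^\gamma$, where $\eta\ge2$ and

$$
1-\tfrac{4}{5m}\le\gamma\le1,\qquad\text{or}\qquad K=2\ \text{ and }\ 1-\tfrac1m<\gamma\le1. \tag{3}
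$$

Because one subset is repeated, the gradients used in one iteration do not add up to $\nabla f$. We therefore regroup the inner steps into *sweeps* of length $K$. Let $x_j$ be the starting point of sweep $j$, and put

$$
\theta=\Big(\frac{\eta K}{K+1}\Big)^{-\gamma}\le1,\qquad \delta_j=j^{-\gamma},\qquad a_j=\theta\delta_j,\qquad \tau_j=\sum_{i\le j}a_i.
$$

A step of sweep $j$ belongs to an iteration $t$ with $|t-jK/(K+1)|<1$. Thus $1/\beta_t=a_j(1+O(1/j))$. Since $\|P-\beta_t^{-1}I\|\le\Lambda\beta_t^{-2}$, we have, uniformly in $\eta$,

$$
P=a_jI+O(a_j\delta_j),\qquad 0\le a_j-a_{j+1}\le a_j/j\le a_j\delta_j. \tag{4}
$$

We compare sweep $j$ with the *reference sweep*

$$
z_1=x_j,\qquad p_k=\nabla f_k(z_k),\qquad z_{k+1}=z_k-a_jp_k,\qquad G_j=\sum_{k=1}^Kp_k.
$$

Let $J_k$ be the Jacobian of $r_k$. At a point $x$ we define

$$
R=1+\|x\|,\qquad L=R^{m-1},\qquad W=R^{m-2},
$$

$$
A_k=J_k(x)^\top J_k(x),\qquad A=\sum_kA_k,\qquad \|v\|_x^2=W\|v\|^2+v^\top Av.
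$$

A subscript $j$ on $R$, $L$ or $W$ means evaluation at $x_j$, and a subscript $t$ means evaluation at $x^{(t)}$.

We work on a sublevel set $\{f\le F\}$. Positive constants $c,C,C_1,\epsilon_0$, and those implicit in $O(\cdot)$, depend only on the problem, $\Lambda$ and $F$ unless stated otherwise. The constant $\epsilon_0\le1$ is sufficiently small.

### 2.2 Convergence

The usual analysis treats $G_j-\nabla f(x_j)$ as an arbitrary error and pays $a_j^3L_j^6$ for it in each sweep. At the threshold, this bound is not summable. We use the fact that the large part of the error lies in directions of high positive curvature, where $G_j$ itself is quickly damped. The first lemma makes this precise. All proofs are in Appendix A.

**Lemma 1.** *Suppose that $f(x_j)\le F$ and $a_jL_j^2\le\epsilon_0$. Write $x=x_j$ and drop the index $j$ from $a,\delta,G,L,W$.*

*(a) The inner iterate $z$ reached after $k-1$ steps of the sweep, $1\le k\le K+1$, satisfies*

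$$
z=z_k+O(a\delta L),\qquad f(z)=f(x)+O(aL^2),\qquad \nabla f(z)=G+O(aL^3).
$$

*In particular, $x_{j+1}-x_j=-aG+O(a\delta L)$.*

*(b)* $\ f(x_{j+1})\le f(x_j)-a\|G\|^2+Ca\delta L^2\|G\|_x+Ca\delta^2L^4.$

*(c)* $\ \|G_{j+1}\|^2\le\|G\|^2-a\|G\|_x^2+C_1aW\|G\|^2+Ca\delta^2L^4.$

With two subsets there is a more accurate potential,

$$
\Psi(x,a)=f_1(x)+f_2\big(x-a\nabla f_1(x)\big)-\tfrac a2\|\nabla f_1(x)\|^2,\qquad \Psi_j=\Psi(x_j,a_j).
$$

**Lemma 2.** *In the setting of Lemma 1, let $K=2$. Then $\Psi_i=f(x_i)+O(aL^2)$ for $i=j,j+1$, and*

$$
\Psi_{j+1}\le\Psi_j-\tfrac a2\|G\|^2+CaL^2/j.
$$

These local estimates control the whole run.

**Lemma 3.** *Assume (3), and fix $x^{(1)}$ and $\xi\in(0,1]$. Let $F=f(x^{(1)})+1$. There is $\eta_0$, independent of the matrices in A.2, such that for $\eta\ge\eta_0$:*

*(a) every inner iterate satisfies $f\le f(x^{(1)})+\xi$, and $f(x^{(t)})$ converges;*

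*(b) $a_jL_j^2\le\epsilon_0$ for all $j$, $\ a_jL_j^2\to0$, $\ \sum_ja_j\|G_j\|^2<\infty$, and $R_j=o(\sqrt{\tau_j})$;*

*(c) if $m=2$, then $G_j\to0$.*

We can now state the convergence theorem. Define

$$
\rho=\rho_m(\gamma)=\min\Big\{\frac{1-\gamma}{2},\ \gamma-\frac32(m-1)(1-\gamma)\Big\}.
$$

**Theorem 1.** *Assume A.1, A.2 and (3). Use the deterministic schedule and $\beta_t=(\eta t)^\gamma$. For every $x^{(1)}$ and all sufficiently large $\eta$, the values $f(x^{(t)})$ converge and*

$$
\Gamma_T=o(T^{-\rho}).
$$

*If $m=2$ and $\gamma\ge3/5$, then also $\nabla f(x^{(t)})\to0$.*

## 3 Partitioning and Lower Bounds

We now generalize Example 1. Fix $m,K,d$ and $n\ge2$. Index every mode by triples

$$
(h,i,l)\in\mathbb Z_K\times\{1,\dots,n\}\times\{1,\dots,d\},
$$

and call $i$ the *level*. Denote the factors by $U,V^{(2)},\dots,V^{(m)}$, and let $V$ be the entrywise product of $V^{(2)},\dots,V^{(m)}$.

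We observe only entries of the form $(\alpha,\alpha',\dots,\alpha')$, for which the model value is $(UV^\top)_{\alpha\alpha'}$. Let $U_i,V_i\in\mathbb R^{Kd\times d}$ consist of the rows at level $i$. The observations of problem $\mathcal P_n$ are specified by

$$
f=\frac12\sum_{i=1}^n\|U_iV_i^\top-B\|_F^2+\frac q2,\qquad q=\sum_{i=1}^{n-1}\|U_iV_{i+1}^\top\|_F^2,\qquad B=(I_K+\mathbf 1\mathbf 1^\top)\otimes I_d.
$$

All observed values are $0$, $1$ or $2$.

An observation with $\alpha=(h,i,l)$ and $\alpha'=(h',i',l')$ belongs to $S_k$ if $h'-h\equiv k\pmod K$. Each subset consists of $K$ blocks of equal size with disjoint variables. For matrices, this is a stratification of the kind used in [7], with perfect load balance.

Let $q_k\ge0$ be the part of $q$ that comes from $S_k$. Put

$$
\mathcal N=\{x:f(x)<\inf f+\sigma\},\qquad \kappa=\frac{2m}{n-1},\qquad Q=\frac12\sum_{i=1}^n i\,\big(\|U_i\|_F^2-\|V^{(2)}_i\|_F^2\big).
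$$

We take $\sigma\le1$ and $F=\inf f+1$, so our constants do not deteriorate as $\sigma$ decreases.

**Lemma 4.** *The diameter of the set of residual vectors on $\mathcal N$ tends to zero with $\sigma$. For sufficiently small $\sigma$, the following hold on $\mathcal N$.*

*(a)* $R^{-\kappa}\le q<2\sigma$.

*(b) $\|\nabla f_k\|\ge\|V\|_F/(2K)$ for every $k$. If $m=2$, then $\|\nabla f_k\|\ge R/(4K)$.*

*(c) $\nabla Q^\top\nabla f_k=-q_k$, an identity valid at every point, and $\|\nabla f\|\ge R^{-1-\kappa}/n$.*

The next lemma shows that the iterates are pushed outward, and that large iterates cause large gradients. It holds for any order of the subsets.

**Lemma 5.** *Let $\sigma$ be as in Lemma 4. Suppose that $x=x^{(t)}\in\mathcal N$ and $bL^2\le\epsilon_0$, where $b=1/\beta_t$.*

*(a) We have $Q(x^{(t+1)})-Q(x)\ge bR^{-\kappa}-Cb^2L^2$. Any fixed quadratic form whose gradient is everywhere orthogonal to every $\nabla f_k$ changes by $O(b^2L^2)$.*

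*(b) For each $c_0>0$ there is $c>0$ with the following property. If $\|\nabla f_k(x)\|\ge c_0L$ for all $k$, and $bL^2+1/R\le c$, then*

$$
g_t+g_{t+1}\ge cbL^3.
$$

It follows that the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $m,K\ge2$, a rank $d\ge1$, an exponent $\gamma$ satisfying (3), and $\varepsilon>0$. There are $n$ and $\sigma>0$ with the following property. Run HAMSI on $\mathcal P_n$ under A.2, with the deterministic schedule and $\beta_t=(\eta t)^\gamma$. For every $x^{(1)}\in\mathcal N$ and all sufficiently large $\eta$,*

$$
g_t+g_{t+1}\ge t^{-\rho-\varepsilon}\qquad\text{for all large }t.
$$

*If $m=K=2$ and $\gamma<3/5$, then moreover $g_t\ge t^{(3-5\gamma)/2-\varepsilon}$ for all large $t$.*

Say that a conclusion is *guaranteed* if, with the deterministic schedule and A.2, it holds for every problem, partition and starting point once $\eta$ is large enough.

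**Corollary 1.** *For matrix completion and $\gamma\in(1/2,1]$, the conclusion $\nabla f(x^{(t)})\to0$ is guaranteed if and only if $\gamma\ge3/5$.*

*For completion of order $m$ and $\gamma\in(1-1/m,1]$, the conclusion $\Gamma_T\to0$ is guaranteed if and only if $\gamma\ge\frac{3m-3}{3m-1}$. The best guaranteed decay exponent of $\Gamma_T$ in this range is $\frac1{3m}$, attained at $\gamma=1-\frac2{3m}$.*

Indeed, $\rho\ge0$ exactly when $\gamma\ge\frac{3m-3}{3m-1}$, and these exponents satisfy (3) for every $K$. Theorem 2 with $K=2$ supplies the lower bounds throughout the stated range.

Our last result concerns other ways of tuning the method. It applies to runs that remain in $\mathcal N$. Such runs exist by Lemma 3, and any run whose inner iterates form a minimizing sequence eventually remains there.

**Theorem 3.** *Let $m=2$ and $n\ge6$, with $K\ge2$ and $d\ge1$ arbitrary. There are $\sigma,\beta_*>0$ such that the following hold on $\mathcal P_n$ under A.2.*

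*(a) Let $\beta_t=(\eta t)^\gamma$, with any $\eta>0$ and $0<\gamma<3/(5+\kappa)$. Allow any order of the subsets in each iteration. If the inner iterates eventually stay in $\mathcal N$, then $\sup_tg_t=\infty$.*

*(b) Use the deterministic schedule and any $\beta_*\le\beta_1\le\dots\le\beta_T$, possibly chosen adaptively or with knowledge of $T$. If the inner iterates of the first $T$ iterations lie in $\mathcal N$, then*

$$
1+T\,\Gamma_T^2\ge c\,T^{2/(3+\kappa)}.
$$

*Here $c>0$ depends only on the problem, $\Lambda$ and $x^{(1)}$.*

As $n\to\infty$, the range in (a) approaches $0<\gamma<3/5$, and the decay exponent of $\Gamma_T$ permitted by (b) approaches $1/6$. In Example 1 we have $\kappa=4/5$ and $3/(5+\kappa)=15/29>0.51$.

## 4 Conclusion and Future Work

For matrix completion and large $\eta$, the boundedness assumptions on gradients and Hessians in [7] can be removed when $3/5\le\gamma\le1$. They cannot be removed when $1/2<\gamma<3/5$, even for rank one and two perfectly balanced strata. No choice of bounded Hessian approximations changes the threshold or the rate exponent.

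Three questions remain. For tensors, we prove convergence of the gradient in the mean square but not along the whole sequence. For matrices with $K\ge3$ and $1/2<\gamma<3/5$, we do not know whether the objective values must converge for large $\eta$. Finally, our lower bounds do not cover Hessian approximations that grow with the iterates.

## Appendix A. Omitted Proofs

We begin with estimates used throughout. Let $f(x)\le F$, and let $\mathcal B$ be the ball of radius $1/L$ about $x$. On $\mathcal B$, the first derivatives of the residuals are $O(L)$ and their second derivatives are $O(W)$. Hence $r_k(z)=O(1)$ and $J_k(z)=J_k(x)+O(W/L)$ there. It follows that

$$
\nabla f_k(z)=O(L),\qquad \nabla^2f_k(z)=A_k+O(W)\qquad(z\in\mathcal B). \tag{5}
$$

For $z,z'\in\mathcal B$ we may therefore write $\nabla f_k(z')-\nabla f_k(z)=\bar A_k(z'-z)$. Here $\bar A_k$ denotes a matrix of the form $A_k+O(W)$, which may differ between occurrences. Since $0\preceq A_k\preceq A$,

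$$
\|v\|\le\|v\|_x\le CL\|v\|,\qquad |u^\top\bar A_kv|\le C\|u\|_x\|v\|_x,\qquad \|\bar A_kv\|\le CL\|v\|_x. \tag{6}
$$

By induction using (5), a bounded number of steps from $x$ with step matrices of norm $O(a)$ moves the point by $O(aL)$ and stays in $\mathcal B$, provided that $aL^2\le\epsilon_0$. This justifies each use of (5) and (6) below.

### Proof of Lemma 1

(a) By (4) and (5), one step multiplies the distance between the true and reference iterates by at most $1+CaL^2$ and adds $O(a\delta L)$. This gives the first estimate. The other two follow from (5), since all the points involved are within $O(aL)$ of $x$.

(b) Let $\Delta=x_{j+1}-x$. Both $\|\Delta\|_x$ and $\|x-z_k\|_x$ are $O(aL^2)$. Also,

$$
\nabla f(x)-G=\sum_k\bar A_k(x-z_k).
$$

Taylor's formula and (6) give

$$
f(x_{j+1})-f(x)\le G^\top\Delta+CaL^2\|\Delta\|_x.
$$

By (a), $G^\top\Delta\le-a\|G\|^2+Ca\delta L\|G\|$ and $\|\Delta\|_x\le a\|G\|_x+Ca\delta L^2$. Since $a\le\delta$ and $L\ge1$, the claim follows.

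(c) Mark the reference sweep $j+1$ with a superscript $+$, and let $w_k=z_k^+-z_k$. Then $w_1=\Delta$, $\ p_k^+-p_k=\bar A_kw_k$, and

$$
w_{k+1}=w_k-a\bar A_kw_k+(a-a_{j+1})p_k^+.
$$

By (4)–(6),

$$
\|w_{k+1}-w_k\|_x\le CaL^2\|w_k\|_x+Ca\delta L^2.
$$

Put $e=\epsilon_0\|G\|_x+\delta L^2$. Starting from (a), induction on $k$ gives $\|w_k+aG\|_x\le Cae$. Since $G_{j+1}-G=\sum_k\bar A_kw_k$, we obtain

$$
\begin{aligned}
2G^\top(G_{j+1}-G)&\le-2a\|G\|_x^2+C_1aW\|G\|^2+Cae\|G\|_x,\\
\|G_{j+1}-G\|^2&\le Ca^2L^2(\|G\|_x+e)^2\le C\epsilon_0a\big(\|G\|_x^2+\delta^2L^4\big).
\end{aligned}
$$

Add these inequalities and apply Young's inequality to $\delta L^2\|G\|_x$. For small $\epsilon_0$, the positive multiples of $a\|G\|_x^2$ have total coefficient at most one. This proves (c). ∎

### Proof of Lemma 2

The comparison of $\Psi$ with $f$ follows from (5). Define

$$
G(y)=\nabla f_1(y)+\nabla f_2\big(y-a\nabla f_1(y)\big).
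$$

Differentiation gives the exact identity

$$
\nabla_y\Psi(y,a)=\big(I-a\nabla^2f_1(y)\big)G(y).
$$

On the segment from $x$ to $x+\Delta$ we have $G(y)=G+O(L^2\|\Delta\|)$. Hence

$$
\begin{aligned}
\Psi(x_{j+1},a)-\Psi_j&\le G^\top\Delta+C\epsilon_0\|G\|\|\Delta\|+CL^2\|\Delta\|^2\\
&\le-\tfrac a2\|G\|^2+Ca\delta^2L^2,
\end{aligned}
$$

where we used Lemma 1(a) and Young's inequality. The derivative of $\Psi$ in its second argument is $O(L^2)$. By (4), replacing $a$ with $a_{j+1}$ therefore costs $O(aL^2/j)$. Finally, $\delta^2\le1/j$ because $\gamma>1/2$. ∎

### Proof of Lemma 3

We distinguish two cases. In Case I, $\gamma\ge1-\frac4{5m}$, and we set $s=\frac4{5m}$. In Case II this inequality fails, so $K=2$, and we set $s=1-\gamma$. In both cases,

$$
0<s<1/m,\qquad \delta_j\le j^{s-1},\qquad \tau_j\le\theta j^s/s.
$$

Constants in this proof may also depend on $x_1$, $s$ and $\xi$, but not on $\theta$. Define

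$$
D_j=\sum_{i<j}a_i\|G_i\|^2,\qquad \ell_j=\sum_{i<j}a_i\|G_i\|\le\sqrt{\tau_jD_j}.
$$

We prove by induction that, for small $\theta$,

$$
f(x_j)+\tfrac12D_j\le f(x_1)+\xi/2,\qquad R_j\le2(R_1+\ell_j). \tag{7}
$$

Both inequalities hold for $j=1$. Suppose that they hold for $j\le N$. For these indices and small $\theta$,

$$
D_j\le2F,\qquad R_j\le4R_1j^{s/2},\qquad a_jL_j^2\le C\theta j^{ms-1}\le\epsilon_0. \tag{8}
$$

Thus the local lemmas apply.

*The norm.* Since $L=WR$, Lemma 1(a) gives

$$
R_{j+1}\le(1+Ca_j\delta_jW_j)R_j+a_j\|G_j\|.
$$

By (8), $a_j\delta_jW_j\le C\theta j^{ms-2}$, which is summable. For small $\theta$, the product of the factors $1+Ca_j\delta_jW_j$ is at most two. This proves the second part of (7) for $N+1$.

*The potential.* We next construct $E_j$ and $\omega_j\ge0$ such that

$$
E_{j+1}\le E_j-\tfrac12a_j\|G_j\|^2+\omega_j\quad(j\le N),\qquad \sum_{j\le N}\omega_j\le C\theta. \tag{9}
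$$

In Case II, take $E_j=\Psi_j$. Lemma 2 and (8) give (9) with $\omega_j=C\theta j^{ms-2}$.

In Case I, take

$$
E_j=f(x_j)+\lambda_j\|G_j\|^2,\qquad \lambda_j=\lambda j^{-(m-2)s/2}.
$$

Choose $\lambda\in(0,1]$ so that $C_1\lambda(4R_1)^{m-2}\le1/2$ and $\lambda\|G_1\|^2\le\xi/4$. This can be done independently of $\theta$, because $\|G_1\|\le CL_1$. The weights $\lambda_j$ are nonincreasing, and $C_1\lambda_jW_j\le1/2$.

Add Lemma 1(b) to $\lambda_j$ times Lemma 1(c), and maximize over $\|G_j\|_{x_j}$. This gives the recursion in (9) with $\omega_j=Ca_j\delta_j^2L_j^4/\lambda_j$. By (8) and $5ms=4$,

$$
\omega_j\le Ca_jR_j^2\,j^{\,2s-2+(2m-3)s+(m-2)s/2}=Ca_jR_j^2\,j^{-2s}.
$$

We use the weighted Hardy inequality [2]: for $a_j>0$, $y_j\ge0$ and $\tau_j=\sum_{i\le j}a_i$,

$$
\sum_ja_j\Big(\frac1{\tau_j}\sum_{i\le j}a_iy_i\Big)^2\le4\sum_ja_jy_j^2.
$$

Apply it with $y_i=\|G_i\|$ for $i<N$ and $y_i=0$ otherwise. Using (7) and $j^{-s}\le\theta/(s\tau_j)$, we find

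$$
\sum_{j\le N}\omega_j\le C\theta\sum_{j\ge1} j^{-1-s}+C\theta^2\sum_{j\le N}a_j(\ell_j/\tau_j)^2\le C\theta+C\theta^2D_N\le C\theta.
$$

This proves (9) in Case I.

In both cases, $E_1\le f(x_1)+\xi/4+C\theta$ and $E_{N+1}\ge f(x_{N+1})-C\theta$. Summing (9) proves the first part of (7) for $N+1$, if $\theta$ is small. None of the restrictions on $\theta$ depends on $N$, so the induction is complete.

*Part (a).* The bound on inner iterates follows from (7), (8) and Lemma 1(a). The sequence $E_j$ is bounded below, so (9) shows that it converges. In Case II, $E_j-f(x_j)\to0$. In Case I, Lemma 1(c) bounds the increments of $\lambda_j\|G_j\|^2$ from above by the summable sequence $\frac12a_j\|G_j\|^2+C\omega_j$. Hence $\lambda_j\|G_j\|^2$ converges as well. Thus $f(x_j)$ converges in both cases, and so does $f(x^{(t)})$ by Lemma 1(a) and (8).

*Part (b).* The first three claims follow from (8). For $j\ge i$ we have

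$$
\ell_j\le\ell_i+\sqrt{\tau_j(D_\infty-D_i)}.
$$

Since $\tau_j\to\infty$ and $i$ is arbitrary, (7) gives $R_j=o(\sqrt{\tau_j})$.

*Part (c).* If $m=2$, then $W_j=1$ and $\delta_jL_j^2\le Cj^{2s-1}\to0$. Lemma 1(c) gives

$$
\|G_{j+1}\|^2\le\|G_j\|^2+Ca_j\|G_j\|^2+o(a_j).
$$

For large $j$, choose $j'<j$ with $1\le\sum_{j'\le i<j}a_i\le2$. Then $j'\to\infty$ with $j$. Some $i\in[j',j)$ satisfies $\|G_i\|^2\le D_\infty-D_{j'}$. Summing the last display from this index gives

$$
\|G_j\|^2\le C(D_\infty-D_{j'})+o(1)\to0.\qquad ∎
$$

### Proof of Theorem 1

Convergence of the objective values is part of Lemma 3. The point $x^{(t)}$ is an inner iterate of sweep

$$
j(t)=1+\lfloor(t-1)(K+1)/K\rfloor.
$$

The map $t\mapsto j(t)$ is injective, and $t\le j(t)\le2t$. By Lemma 1(a),

$$
g_t\le\|G_j\|+Ca_jL_j^3,\qquad j=j(t). \tag{10}
$$

Fix $\eta\ge\eta_0$. Since $\sum_jj^{-\gamma}\|G_j\|^2<\infty$, Kronecker's lemma gives

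$$
\sum_{j\le2T}\|G_j\|^2=o(T^\gamma)=o(T^{1-2\rho}).
$$

Lemma 3(b) also gives

$$
a_jL_j^3=o\big(j^{-\gamma}\tau_j^{3(m-1)/2}\big)=o(j^{-\rho}).
$$

This includes $\gamma=1$, where $\tau_j=O(\log j)$ and $\rho=0$. As $2\rho<1$, squaring and summing (10) proves the rate. If $m=2$ and $\gamma\ge3/5$, then $\rho\ge0$ and $G_j\to0$, so both terms in (10) vanish. ∎

### Proof of Lemma 4

The matrix $B$ has eigenvalue $K+1$ with multiplicity $d$, and its other eigenvalues equal one. Its unique best approximation of rank at most $d$ is therefore

$$
B_*=(1+1/K)\,\mathbf 1\mathbf 1^\top\otimes I_d.
$$

Write $B_*=XX^\top$, where $X$ has $d$ columns. Take $U_i=M^iX$ and $V_i=M^{-i}X$, and let $M\to\infty$. Then $q\to0$, so $\inf f=\frac n2\|B_*-B\|_F^2$.

On $\mathcal N$ we thus have $q<2\sigma$, and each diagonal term is within $\sigma$ of its minimum. Bounded closed sets of matrices of rank at most $d$ are compact. By uniqueness of $B_*$, it follows that $U_iV_i^\top\to B_*$ uniformly on $\mathcal N$ as $\sigma\to0$. This proves the claim about residuals.

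(a) For a matrix $X$ with $d$ columns, let $\mu(X)=\det(X^\top X)^{1/(2d)}\le\|X\|_F$. The product $\mu(X)\mu(X')$ is the geometric mean of the $d$ largest singular values of $XX'^\top$. For small $\sigma$, therefore,

$$
\mu(U_i)\mu(V_i)\ge1,\qquad \mu(U_i)\mu(V_{i+1})\le\sqrt q.
$$

Consequently,

$$
1\le\prod_{i=1}^n\mu(U_i)\mu(V_i)=\mu(V_1)\mu(U_n)\prod_{i<n}\mu(U_i)\mu(V_{i+1})\le R^mq^{(n-1)/2}.
$$

(b) Let $M_k$ be the square matrix that contains the residuals of $S_k$ in positions $(\alpha,\alpha')$ and zeros elsewhere. We have $B_*-B=(\frac1K\mathbf 1\mathbf 1^\top-I_K)\otimes I_d$. Hence, as $\sigma\to0$, the matrix $M_k$ tends uniformly to a permutation matrix multiplied by $1/K$ or $1/K-1$. For small $\sigma$, its least singular value is at least $1/(2K)$.

The first claim follows from $\nabla_Uf_k=M_kV$. If $m=2$, we also have $\nabla_Vf_k=M_k^\top U$, so $\|\nabla f_k\|\ge\|x\|/(2K)$. By (a), $\|x\|\ge R/2$ for small $\sigma$.

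(c) The flow of $\nabla Q$ for time $\zeta$ multiplies $U_i$ by $e^{i\zeta}$ and $V_i$ by $e^{-i\zeta}$, where $i$ is the level. It fixes $U_iV_i^\top$ and multiplies $U_iV_{i+1}^\top$ by $e^{-\zeta}$. Differentiating $f_k$ at $\zeta=0$ gives $\nabla Q^\top\nabla f_k=-q_k$. Since $\|\nabla Q\|\le nR$, we obtain $\|\nabla f\|\ge q/(nR)$. Now use (a). ∎

### Proof of Lemma 5

(a) In this iteration, $P=bI+O(b^2)$. By Lemma 4(c), a step from $z$ with subset $k$ changes $Q$ by

$$
-b\nabla Q(z)^\top\nabla f_k(z)+O(b^2RL+b^2L^2)=bq_k(z)+O(b^2L^2).
$$

On $\mathcal B$ we have $\nabla q_k=O(L)$, so $q_k(z)=q_k(x)+O(bL^2)$. Every subset is visited, and $q_k\ge0$. Summing over the steps and using Lemma 4(a) proves the first claim. For the second claim, the leading term in the same expansion is zero.

(b) For any $k$, put $p=\nabla f_k(x)=J_k^\top r_k$. The Cauchy–Schwarz inequality gives

$$
p^\top Ap\ge p^\top A_kp=\|J_kp\|^2\ge\frac{(r_k^\top J_kp)^2}{\|r_k\|^2}=\frac{\|p\|^4}{\|r_k\|^2}\ge\frac{c_0^4}{2F}L^4. \tag{11}
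$$

If $g_t\ge bL^3$, there is nothing to prove. Otherwise, let $k$ be the repeated subset. By (5),

$$
x^{(t+1)}-x=-b\big(\nabla f(x)+p\big)+O(b^2L^3)=-bp+O(b^2L^3).
$$

Using (5) again, we obtain

$$
\begin{aligned}
p^\top\big(\nabla f(x)-\nabla f(x^{(t+1)})\big)&=b\,p^\top Ap+O(bWL^2+b^2L^6)\\
&\ge bL^4\Big(\frac{c_0^4}{2F}-\frac CR-CbL^2\Big).
\end{aligned}
$$

The left side is at most $CL(g_t+g_{t+1})$. Taking $c$ small proves the claim. ∎

### Proof of Theorem 2

Put $u=1-\gamma<1/m$. For the last assertion of the theorem, we may decrease $\varepsilon$ so that $\varepsilon<(3-5\gamma)/2$. Choose $n$ with $\kappa<\min\{\varepsilon,1-mu\}$, and take $\sigma$ from Lemma 4. By Lemma 3 with small $\xi$, the run stays in $\mathcal N$ for all large $\eta$. Fix such a run. Constants may now depend on it. Write $b_t=1/\beta_t$.

If $\gamma=1$, then $R_t=O(\sqrt{\log t})$, and Lemma 4(c) already proves the claim. Assume from now on that $u>0$.

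*Growth of the iterates.* Lemma 3 gives $R_t\le Ct^{u/2}$. Hence

$$
R_t^{-\kappa}\ge ct^{-\kappa u/2},\qquad b_tL_t^2\le Ct^{mu-1}=o(t^{-\kappa u/2}).
$$

By Lemma 5(a), the increments of $Q(x^{(t)})$ are eventually at least $ct^{u-1-\kappa u/2}$. Since $Q\le nR^2$, summation yields

$$
R_t^2\ge ct^{u(1-\kappa/2)},\qquad \sum_{t'<t}b_{t'}^2L_{t'}^2=o\big(t^{u(1-\kappa/2)}\big)=o(R_t^2). \tag{12}
$$

*Size of the subset gradients.* Consider the quadratic forms

$$
\|U\|_F^2-\|V^{(2)}\|_F^2,\qquad (V^{(\nu)}_{\alpha l})^2-(V^{(2)}_{\alpha l})^2\quad(3\le\nu\le m).
$$

Their gradients generate rescalings that preserve every residual. By Lemma 5(a) and (12), each form is $o(R_t^2)$ along the run. Therefore

$$
\|V^{(2)}\|_F^2=(1/m+o(1))R_t^2.
$$

For large $t$, some entry of $V^{(2)}$ has magnitude at least $cR_t$, and so does the corresponding entry of every $V^{(\nu)}$. Thus $\|V\|_F\ge cL_t$. By Lemma 4(b), the hypotheses of Lemma 5(b) hold for all large $t$.

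*The rate.* Lemma 4(c), Lemma 5(b) and (12) now give

$$
g_t\ge ct^{-u/2-\kappa},\qquad g_t+g_{t+1}\ge cb_tL_t^3\ge ct^{-\gamma+\frac32(m-1)u-\kappa}. \tag{13}
$$

In the last step we used $\frac34(m-1)u<1$. Hence $g_t+g_{t+1}\ge ct^{-\rho-\kappa}$. Since $\kappa<\varepsilon$, the first assertion follows.

*Individual gradients.* Let $m=K=2$ and $\gamma<3/5$. Use the notation of sweep $j=j(t)$. The point $x^{(t)}$ equals either $z_1$ or $z_2+O(a\delta L)$, and

$$
\nabla f(z_1)=G+a\bar A_2p_1,\qquad \nabla f(z_2)=G-a\bar A_1p_1.
$$

We know that $G\to0$, $aL^2\to0$ and $L\to\infty$. Lemma 1(a) therefore gives $\nabla f(x_j)=o(L)$, so

$$
p_1=\nabla f_1(x_j)=-\nabla f_2(x_j)+o(L).
$$

In either case there is $k\in\{1,2\}$ such that

$$
\nabla f(x^{(t)})=G-aA_k\nabla f_k(x_j)+o(aL^3).
$$

By Lemma 4(b) and (11), applied at $x_j$, we have $\|A_k\nabla f_k(x_j)\|\ge cL^3$. The quantities $a_jL_j^3$ and $b_tL_t^3$ are comparable. Thus (13) gives

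$$
g_t\ge ct^{(3-5\gamma)/2-\kappa}-o(1).
$$

The exponent is positive and $\kappa<\varepsilon$, so the second assertion follows. ∎

### Proof of Theorem 3

Here $L=R$ and $\kappa<1$. We first show that staying in $\mathcal N$ forces the steps to be small.

Let $z$ and $z^+=z-Pp$ be consecutive inner iterates in $\mathcal N$, where $p=\nabla f_k(z)$. Write $b=1/\beta_t$ and $R=1+\|z\|$. Since the residuals are quadratic,

$$
r_k(z^+)=r_k(z)-J_k(z)Pp+O(b^2R^2).
$$

By Lemma 4(b),

$$
r_k(z)^\top\big(r_k(z)-r_k(z^+)\big)=p^\top Pp+O(b^2R^2)\ge bR^2\Big(\frac1{16K^2}-Cb\Big).
$$

Choose $\beta_*$ so that the last factor is at least $1/(32K^2)$ whenever $\beta_t\ge\beta_*$. By Lemma 4, the left side and $1/R$ tend to zero uniformly with $\sigma$. We may therefore fix $\sigma$ so that $b_tR_t^2+1/R_t$ is as small as required in every iteration under consideration. Lemma 5 then applies, and in particular

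$$
b_tR_t^3\le C(g_t+g_{t+1}). \tag{14}
$$

(a) Eventually $\beta_t\ge\beta_*$. Suppose that $g_t$ is bounded, and allow constants to depend on the run. By (14), $R_t\le Ct^{\gamma/3}$. Hence

$$
R_t^{-\kappa}\ge ct^{-\kappa\gamma/3},\qquad b_tR_t^2\le Ct^{-\gamma/3}=o(t^{-\kappa\gamma/3}).
$$

Summing Lemma 5(a) gives, for large $t$,

$$
ct^{1-\gamma-\kappa\gamma/3}\le Q(x^{(t)})\le nR_t^2\le Ct^{2\gamma/3}.
$$

This contradicts $\gamma<3/(5+\kappa)$.

(b) Let $t+K\le T$. In the $K$ iterations starting from $x^{(t)}$, every subset is used exactly $K+1$ times. By monotonicity, each step matrix equals $b_tI+O(b_t^2+b_t-b_{t+K})$. Thus (5) gives

$$
\|x^{(t+K)}-x^{(t)}\|\le C\big(b_tg_t+b_t^2R_t^3+(b_t-b_{t+K})R_t\big).
$$

By (14), the first two terms are at most $C(g_t+g_{t+1})^2/R_t^3$. These iterations stay in the ball $\mathcal B$ about $x^{(t)}$, so $R_{t+K}\le2R_t$. Consequently,

$$
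R_{t+K}^4\le\big(1+C(b_t-b_{t+K})\big)R_t^4+C(g_t^2+g_{t+1}^2).
$$

Iterate this inequality within each residue class modulo $K$. The differences $b_t-b_{t+K}$ sum to at most $1/\beta_*$, and the initial value of $R$ in each class is at most $R_1+K$. With $\Sigma=1+\sum_{t\le T}g_t^2$, we obtain $R_t^4\le C\Sigma$ for all $t\le T$. Lemma 4(c) now yields

$$
\Sigma\ge\frac1{n^2}\sum_{t\le T}R_t^{-2-2\kappa}\ge cT\,\Sigma^{-(1+\kappa)/2}.
$$

Therefore $\Sigma\ge cT^{2/(3+\kappa)}$. ∎

## References

[1] S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[2] E. T. Copson. Note on series of positive terms. *J. London Math. Soc.* 2 (1927), 9–12.

[3] S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[4] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32 (2011), 1149–1165.

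[5] C. Josz, L. Lai and X. Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182.

[6] C. Josz and X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536.

[7] K. Kaya, F. Öztoprak, Ş. İ. Birbil, A. T. Cemgil, U. Şimşekli, N. Kuru, H. Koptagel and M. K. Öztürk. HAMSI: A parallel incremental optimization algorithm using quadratic approximations for solving partially separable problems. arXiv:1509.01698.

[8] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.

[9] X. Li, A. Milzarek and J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. arXiv:2110.04926.

[10] J. Ma and S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

[11] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. arXiv:2006.05988.

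[12] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *J. Mach. Learn. Res.* 22 (2021).

[13] V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.

[14] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. IEEE CDC, 2013.

[15] N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
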